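\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\title{Learning curves of kernel methods in high dimension:\\ uncrowded training sets cannot beat random ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a task be learned from fewer data by choosing where the data lie? We study noiseless regression of a Gaussian Teacher on the $d$-dimensional torus. Its spectrum is an isotropic power law and its smoothness is proportional to $d$, so that the test error decays as $n^{-\beta}$ with $\beta>0$ fixed. Call a training set \emph{uncrowded} if, at every distance, it has at most $C$ times as many close pairs as random points do, where $C$ is any constant independent of $d$. We prove that when $n\to\infty$ and then $d\to\infty$, no uncrowded training set improves on independent uniform points, even in the prefactor of the learning curve. This holds for every learning algorithm, and for deterministic, random or adaptively chosen points. If the eigenvalue of rank $\rho$ is normalized to $\rho^{-a}$, with $a=1+\beta$, the optimal prefactor is $\left[(\pi/a)/\sin(\pi/a)\right]^a$, the value predicted for random data by the spectral theory of learning curves. The proof shows that in an uncrowded set, Fourier modes whose wave vectors form an obtuse angle do not interfere. For arbitrary training sets we obtain a weaker explicit bound, and the optimality of random points remains open.
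\end{abstract}

\section{Introduction}

The learning curve of a supervised task gives the test error as a function of the number $n$ of examples. Spigler, Geiger and Wyart~\cite{sgw} analyzed it in a Teacher-Student model where the target is a Gaussian field in dimension $d$, with a spectrum decaying as $|k|^{-\alpha_T}$. For data on a cubic grid they found that a well-chosen Student reaches an error of order $n^{-\beta}$, with $\beta=(\alpha_T-d)/d$. Learning in high dimension thus requires a smoothness proportional to $d$. They also proposed that random and regularly placed points share the same exponent, and that the error is of the order of the power of the target beyond its first $n$ modes.

Exponents cannot tell whether placing the data carefully is worthwhile, since the prefactors may depend strongly on $d$. In low dimension it is worthwhile: random points leave holes and form wasteful close pairs. Stratified sampling, repulsive point processes and many active learning rules are built to remove these defects. Here we ask what such methods can gain in the regime singled out in~\cite{sgw}, where $d$ is large and $\beta$ is fixed.

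In Section~\ref{sec:setup} we define the model and the class of \emph{uncrowded} training sets, whose number of close pairs is at most a constant times that of random points. Only pairs are constrained. Three or more points may be correlated in any way, and no bound is placed on the condition number of the sampling.

In Section~\ref{sec:results} we show that within this class nothing can be gained. For noiseless data on the torus, taking $n\to\infty$ and then $d\to\infty$, the smallest achievable error is
\begin{equation}\label{eq:main}
\E\,\MSE\simeq\kappa_\beta\,n^{-\beta},\qquad
\kappa_\beta=c_a^{\,a},\qquad c_a=\frac{\pi/a}{\sin(\pi/a)},\qquad a=1+\beta,
\end{equation}
and independent uniform points achieve it. Two consequences follow. (i) The spectral formula of~\cite{sollich,bordelon}, derived as an approximation for random data, is a lower bound for every uncrowded choice of the data. (ii) The power beyond the first $n$ modes, $n^{-\beta}/\beta$ in our units, is out of reach. To match it, an uncrowded set needs $(\beta\kappa_\beta)^{1/\beta}$ times more points. This factor is about $4$ for $\beta=0.4$ and about $12$ for $\beta=0.1$, the exponents measured in~\cite{sgw} on MNIST and CIFAR10.

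We have not been able to remove the assumption on close pairs. Without it we prove a smaller bound, which still exceeds $n^{-\beta}/\beta$.

\section{Related works}

The sum of the eigenvalues of rank larger than $n$ bounds the error of any $n$ linear observations from below~\cite{mw}. Point evaluations attain the optimal rate in many settings, and often random points do so too~\cite{ritter,ks,dku}; see~\cite{ku} for a recent survey. These results allow constant factors in the error or in the sample size, so they do not decide whether random points can be improved upon. For sampling a stationary field on a lattice, K\"unsch, Agrell and Hamprecht~\cite{kah} identified the best lattice in the limits of rough and of smooth fields. They did not treat irregular designs.

For random data, the constant $\kappa_\beta$ follows from an approximation of Sollich~\cite{sollich,sh}, extended in~\cite{bordelon}. We use the notion of learnability of a mode, and its conservation law, from~\cite{simon}. Formulas of this type have been proved under concentration assumptions on the eigenfunctions~\cite{ms}. The Marchenko--Pastur law was found for random samples of band-limited signals of growing dimension in~\cite{ncv}. Our upper bound is a cavity argument in this tradition, included to show sharpness. Our main contribution is the lower bound, for which the points need not be random.

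That random configurations may be optimal in high dimension is a theme of the decorrelation principle of Torquato and Stillinger~\cite{ts}. Cohn and de Courcy-Ireland~\cite{cd} proved such a statement for Gaussian pair energies of moderate steepness. Linear programming has recently given the exponential order of the density of nearly tight Fourier frames on high-dimensional balls~\cite{lp}. The test error is not a pair energy: it involves the inverse of the Gram matrix, and hence correlations of all orders. In spirit our bound is closer to Alon--Boppana theorems for sparsifiers~\cite{st}. The idea of constraining overlaps through an invariance comes from spin glasses, in particular from Talagrand's positivity principle~\cite{talagrand} and from the study of competing particle systems~\cite{ra}. We use no result from these works.

\section{Teacher-Student problem with a chosen training set}\label{sec:setup}

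Fix $\beta>0$, let $a=1+\beta$, and let $v_d$ be the volume of the unit ball of $\mathbb R^d$. The Teacher is a real, centered, stationary Gaussian field $Z(x)=\sum_{k\in\mathbb Z^d}\tilde Z(k)e^{2\pi ik\cdot x}$ on $\mathbb R^d/\mathbb Z^d$. For each $d$ we assume
\begin{equation}\label{eq:teacher}
\tilde K_T(k):=\E|\tilde Z(k)|^2>0,\qquad \tilde K_T(k)\,(v_d|k|^d)^a\to1\quad\text{as }|k|\to\infty .
\end{equation}
Thus $\alpha_T=ad$, and the eigenvalue of rank $\rho$ is asymptotic to $\rho^{-a}$. Periodic Mat\'ern kernels of smoothness $\beta d/2$, suitably normalized, are an example.

For a fixed training set $X=(x_1,\dots,x_n)$ the best Student is kernel regression with the Teacher's kernel. Its error is
\[
\MSE(X)=\int\operatorname{Var}\big(Z(x)\mid Z(x_1),\dots,Z(x_n)\big)\,dx .
\]
If $X$ is random, $\E\,\MSE(X)$ denotes the average of this function of $X$. Choosing each point from the labels already seen does not change the form of the Gaussian posterior. Hence $\E\,\MSE(X)$ bounds the error of every algorithm from below, including adaptive ones.

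\paragraph{Uncrowded sets.} A deterministic or random training set is \emph{$C$-uncrowded} if
\begin{equation}\label{eq:uncrowded}
\frac1n\,\E\,\#\{(i,j):i\neq j,\ \operatorname{dist}(x_i,x_j)\le r\}\le C\,n\,v_dr^d\qquad\text{for all }0<r<\tfrac12 .
\end{equation}
In other words, Ripley's function~\cite{ripley} is at most $C$ times its Poisson value. With $C=1$ this covers independent uniform points, stratified sampling with cells of equal volume, and determinantal processes of constant intensity. Latin hypercubes qualify with $C=2$ once $n$ is large. Any $n$ points queried from a pool of $\varrho n$ independent uniform points qualify with $C=\varrho^2$. So does, with constant $C$, any deterministic set in which no point has more than $Cnv_dr^d$ neighbors within any distance $r$. The cubic grid is not covered, because its constant diverges with $d$.

\section{Analytic asymptotics for uncrowded training sets}\label{sec:results}

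\begin{theorem}\label{th:main}
Fix $\beta>0$ and $C\ge1$, and assume (\ref{eq:teacher}). With the infimum taken over all $C$-uncrowded training sets of $n$ points,
\begin{equation}\label{eq:lower}
\liminf_{d\to\infty}\,\liminf_{n\to\infty}\,\inf_X\ n^\beta\,\E\,\MSE(X)\ge\kappa_\beta .
\end{equation}
For independent uniform points,
\begin{equation}\label{eq:upper}
\limsup_{d\to\infty}\,\limsup_{n\to\infty}\ n^\beta\,\E\,\MSE(X)\le\kappa_\beta .
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}. High dimension is essential. For $d=1$ and a Brownian-like Teacher ($\beta=1$), the grid is $1$-uncrowded and has prefactor $\pi^2/6$. Random points have $\pi^2/3$, whereas $\kappa_1=\pi^2/4$.

\begin{proposition}\label{pr:all}
Assume (\ref{eq:teacher}). If the infimum in (\ref{eq:lower}) is taken over all training sets, the inequality holds with $\kappa_\beta$ replaced by
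\[
\kappa'_\beta=c_{2a}^{\,\beta}\,\frac{\pi/(2a)}{\cos(\pi/(2a))}>\frac1\beta .
\]
\end{proposition}

For $\beta=1$ this gives $\pi^2/8$, so no training set gains more than a factor two.

The lower bound in Theorem~\ref{th:main} rests on two lemmas, for which we need some notation.

\paragraph{Frequencies.} Let $R=(n/v_d)^{1/d}$ and $\mathbb L=R^{-1}\mathbb Z^d$. For $p\in\mathbb R^d$ set
\[
\hat p=p/|p|,\qquad u=|p|^d,\qquad t=\log u,\qquad
\psi_p=n^{-1/2}\big(e^{2\pi iRp\cdot x_j}\big)_{j=1}^n ,
\]
with fixed representatives $x_j\in[0,1)^d$. We call $t$ the \emph{level} of $p$, and $q=\hat p\cdot\hat p'$ the \emph{overlap} of $p$ and $p'$. We write $dp$ for Lebesgue measure divided by $v_d$. A \emph{profile} is a nonnegative function $f$ of the level. Its integral is $\int f=\int f\,dp=\int f\,du$, its derivative $f'$ is taken in $t$, and $\|f\|$ is its norm in $L^2(du)$.

\paragraph{Matrices.} Let $\xi$ be uniform in $[0,1/R)^d$ and independent of $X$. Let $\Psi$ have columns $\psi_p$, $p\in\xi+\mathbb L$. Functions of $p$ act as diagonal matrices. For a bounded integrable profile $\lambda$ and $\sigma>0$, define
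\[
S=\Psi^*\Psi,\qquad \Gamma_f=\Psi f\Psi^*,\qquad H=\sigma^2+\Gamma_\lambda,\qquad
M=\Psi^*H^{-1}\Psi,\qquad P=\lambda^{1/2}M\lambda^{1/2}.
\]
Then $0\le P\le1$, and $P(p,p)$ is the learnability of the mode $p$ for the spectrum $\lambda$ and the noise variance $\sigma^2$.

We use the trace $\tau=n^{-1}\E\tr$, averaged over $\xi$ and $X$, and the norms $\|W\|_r=\tau(|W|^r)^{1/r}$. The essential supremum of the operator norm is $\|W\|_\infty$. Averaging over $\xi$ turns sums into integrals, so that
\begin{equation}\label{eq:unfold}
\tau(\Gamma_f)=\int f,\qquad \|W\|_2^2=\E\int\sum_{l\in\mathbb L}|W(p,p+l)|^2\,dp .
\end{equation}
Entrywise products are denoted by $\circ$, and we set
\[
Q(W)=q\circ W=\sum_{i=1}^d\hat p_iW\hat p_i .
\]
The map $Q$ preserves positivity, and it is a contraction for $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

Finally, $o(1)$ denotes a quantity that vanishes when $n\to\infty$ and then $d\to\infty$. The convergence is uniform over the training sets considered, with all other parameters fixed.

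\begin{lemma}\label{lm:energy}
Let $X$ be $C$-uncrowded, and let $f$ be a Lipschitz profile with compact support in $t$. Then both
\[
\Big\|\Gamma_f-\Big(\int f\Big)I\Big\|_2^2\qquad\text{and}\qquad\big\|f^{1/2}Q(S)f^{1/2}\big\|_2^2
\]
are at most $2C\|f\|\,\|f+f'\|+o(1)$. (Proof in Appendix~\ref{app:lemmas}.)
\end{lemma}

\begin{lemma}\label{lm:overlap}
Let $X$ be $C$-uncrowded, let $\sigma>0$, and let $\lambda$ be a bounded, integrable, locally Lipschitz profile. Then
\[
\|q(1-q)\circ P\|_2=o(1).
\]
(Proof in Appendix~\ref{app:lemmas}.)
\end{lemma}

\paragraph{Interpretation of Theorem~\ref{th:main}.} The learnabilities add up to at most $n$. An ideal training set would spend this budget on the $n$ lowest modes and be blind to all the others. Point evaluations cannot do so, because $|\langle\psi_p,\psi_{p'}\rangle|$ depends only on $p-p'$. Moving a mode outward therefore moves its competitors with it. A competitor with positive overlap moves to a higher level and becomes weaker. A competitor with negative overlap becomes stronger. Negative overlaps are thus the only way to make the learnability fall faster than it does for random data. The one-dimensional grid exploits exactly this, since a mode near the Nyquist frequency competes with a mode of opposite sign. Lemma~\ref{lm:overlap} says that in high dimension only the overlaps $0$ and $1$ survive. The first gives the behavior of random data, and the second can only do harm.

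\section{Conclusion}

For isotropic Gaussian Teachers on the torus with smoothness proportional to $d$, independent sampling is asymptotically optimal among all uncrowded training sets, including the prefactor. A training set that does better in high dimension must have, at some distance, unboundedly more close pairs than random points.

We do not know whether such a set exists. Condition (\ref{eq:uncrowded}) enters only through Lemma~\ref{lm:energy}, and without it the best prefactor lies between $\kappa'_\beta$ and $\kappa_\beta$. Our limit is also sequential, and we give no estimate of how large $n$ must be for a given $d$. Both questions matter if one wants to carry the conclusion over to real data.

\appendix

\section{Proof of the lower bounds}\label{app:lower}

Fix $u_0\in(0,1)$ and take the profile $\lambda=(u_0+u)^{-a}$.

\paragraph{Reduction to the profile.} For positive summable weights $w=(w_k)_{k\in\mathbb Z^d}$ and $\sigma\ge0$, let
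\[
\err_\sigma(w)=\frac1n\inf_A\Big\{\|(I-A\Psi_0)w^{1/2}\|_{\rm HS}^2+\sigma^2\|A\|_{\rm HS}^2\Big\},
\]
where $\Psi_0$ has columns $\psi_{k/R}$. As $\sigma\downarrow0$ this decreases to $\err_0(w)$, which is increasing and homogeneous of degree one in $w$. Moreover $n^\beta\MSE(X)=\err_0(n^a\tilde K_T)$.

For $\eta\in\mathbb R^d$ we have
\begin{equation}\label{eq:gauge}
\psi_{p+\eta}=U_\eta\psi_p,\qquad U_\eta=\operatorname{diag}\big(e^{2\pi iR\eta\cdot x_j}\big)\ \text{unitary}.
\end{equation}
So $\Psi_0$ may be replaced by $\Psi$. Put $\mathcal E_\sigma=\E\err_\sigma(\lambda(\xi+\cdot/R))$.

For fixed $d$ and $n\to\infty$, we have $\lambda(\xi+k/R)\le(1+o(1))\,n^a\tilde K_T(k)$ uniformly in $k$ and $\xi$. For large $|k|$ this follows from (\ref{eq:teacher}). For the finitely many remaining $k$ it holds because $\lambda$ is bounded. Therefore
\begin{equation}\label{eq:reduce}
n^\beta\,\E\,\MSE(X)\ge(1-o(1))\,\mathcal E_0 .
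\end{equation}

Let $\langle\cdot\rangle_t$ denote the average over $X$ and over the sphere of level $t$, and let $\ell(t)=\langle P(p,p)\rangle_t$. For $\sigma>0$, solving the quadratic minimization gives
\begin{equation}\label{eq:budget}
\mathcal E_\sigma=\int\lambda\,(1-\ell)\,du,\qquad \int\ell\,du=\tau(\Gamma_\lambda H^{-1})\le1 .
\end{equation}

\paragraph{Adding a small noise.} Since $\Gamma_{\lambda^2}\le u_0^{-a}\Gamma_\lambda$, we have
\[
\mathcal E_\sigma-\mathcal E_0\le u_0^{-a}\,\tau(\sigma^2H^{-1}).
\]
Take $f(t)=e^{-s}f_0(t-s)$, where $f_0$ is a fixed compactly supported Lipschitz profile of integral one. Then $f\le b_s\lambda$ for a constant $b_s$. Lemma~\ref{lm:energy} gives $\|\Gamma_f-I\|_2^2=O(e^{-s})+o(1)$. For $x\ge0$ one has $\sigma^2/(\sigma^2+x/b_s)\le2b_s\sigma^2+4(x-1)^2$. Hence, for uncrowded sets,
\begin{equation}\label{eq:noise}
\mathcal E_\sigma-\mathcal E_0\le u_0^{-a}\big(2b_s\sigma^2+O(e^{-s})\big)+o(1).
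\end{equation}
This is arbitrarily small if we take $s$ large and then $\sigma$ small. It suffices to bound $\mathcal E_\sigma$ for each fixed $\sigma>0$.

\paragraph{A differential inequality.} Let $\gamma=-\lambda'/\lambda=au/(u_0+u)$. By (\ref{eq:gauge}),
\[
M(p,p)=\psi_0^*\Big(\sigma^2+\sum_{l\in\mathbb L}\lambda(p+l)\psi_l\psi_l^*\Big)^{-1}\psi_0 .
\]
We differentiate along $p\mapsto e^{s/d}p$, which raises the level at unit speed. This gives
\begin{equation}\label{eq:derivative}
\ell'(t)=-\gamma(t)\ell(t)+\Big\langle\sum_{p'\in p+\mathbb L}\gamma(p')\frac{|p|}{|p'|}\,q\,|P(p,p')|^2\Big\rangle_t .
\end{equation}
Here $\gamma(p')|p|/|p'|\le a(u/u_0)^{1/d}$, with $u=e^t$. Also $\sum_{p'}|P(p,p')|^2\le P(p,p)\le1$, because $P^2\le P$. The functions $\ell$ are therefore Lipschitz on compact intervals, uniformly in $d,n,X$ and $\sigma$.

By Jensen's inequality, the term $p'=p$ in (\ref{eq:derivative}) contributes at least $\gamma\ell^2$. We discard the other terms with $q\ge0$. With $q_-=\max(-q,0)$ we obtain
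\begin{equation}\label{eq:ode}
\ell'\ge-\gamma\,\ell(1-\ell)-a(u/u_0)^{1/d}\,\varepsilon,\qquad
\varepsilon(t)=\Big\langle\sum_{p'}q_-|P(p,p')|^2\Big\rangle_t .
\end{equation}

\paragraph{Proof of (\ref{eq:lower}).} We have $q_-\le|q(1-q)|$ and $\|P\|_2^2\le\tau(P)\le1$. The Cauchy--Schwarz inequality and Lemma~\ref{lm:overlap} then give $\int\varepsilon\,du=o(1)$.

Choose a sequence of dimensions, sizes and uncrowded sets along which $\mathcal E_\sigma$ tends to its iterated lower limit and $\int\varepsilon\,du\to0$. Along a subsequence $\ell$ converges locally uniformly, and we keep the name $\ell$ for the limit. It satisfies
\[
\ell'\ge-\gamma\,\ell(1-\ell)\ \text{ a.e.},\qquad\int\ell\,du\le1,\qquad\lim\mathcal E_\sigma=\int\lambda(1-\ell)\,du .
\]
Let $\ell_*=\lambda/(\lambda+\kappa)$, with $\kappa$ chosen so that $\int\ell_*\,du=1$. This function solves $\ell_*'=-\gamma\ell_*(1-\ell_*)$. By Gronwall's lemma, once $\ell\ge\ell_*$ this remains true at all higher levels. So there is $t_0\in[-\infty,\infty]$ with $\ell\le\ell_*$ below $t_0$ and $\ell\ge\ell_*$ above $t_0$. Since $\lambda$ decreases,
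\begin{equation}\label{eq:crossing}
\int\lambda(\ell_*-\ell)\,du\ge\lambda(t_0)\int(\ell_*-\ell)\,du\ge0 .
\end{equation}
Thus $\lim\mathcal E_\sigma\ge\int\lambda(1-\ell_*)\,du=\kappa$.

Finally let $u_0\to0$. Since $\int_0^\infty(1+u^a)^{-1}du=c_a$, the equation for $\kappa$ becomes $c_a\kappa^{-1/a}=1$, and so $\kappa\to\kappa_\beta$. Together with (\ref{eq:reduce}) and (\ref{eq:noise}) this proves (\ref{eq:lower}). \qed

\paragraph{Proof of Proposition~\ref{pr:all}.} Equations (\ref{eq:reduce}), (\ref{eq:budget}) and (\ref{eq:ode}) hold for every training set. Along a sequence of training sets, choose $\sigma$ for each of them so small that $\mathcal E_\sigma-\mathcal E_0\to0$. We always have
\[
\varepsilon\le\langle P(p,p)-P(p,p)^2\rangle_t\le\ell(1-\ell),
\]
and $\gamma\le a$. So any limit satisfies $\ell'\ge-2a\,\ell(1-\ell)$.

Now apply (\ref{eq:crossing}) with $\ell_*=1/(1+(c_{2a}u)^{2a})$, which solves the corresponding equation and has integral one. Letting $u_0\to0$ gives the bound
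\[
\int_0^\infty u^{-a}(1-\ell_*)\,du=c_{2a}^{\,\beta}\int_0^\infty\frac{y^a\,dy}{1+y^{2a}}=\kappa'_\beta .
\]
This exceeds $1/\beta$, because the indicator of $[0,1]$ is the unique minimizer of the left side among functions with values in $[0,1]$ and integral one. \qed

\section{Proofs of lemmas}\label{app:lemmas}

\subsection*{Proof of Lemma~\ref{lm:energy}}

Let $g$ be either $f$ or the matrix-valued function $f\hat p\hat p^{\top}$. Set $\check g(x)=\int g(p)e^{2\pi iRp\cdot x}dp$, and write $|\cdot|$ for the Frobenius norm. Note that
\[
\|f^{1/2}Q(S)f^{1/2}\|_2^2=\sum_{i,j=1}^d\|\Gamma_{f\hat p_i\hat p_j}\|_2^2 .
\]
As a function of $\xi$, the entry $(i,j)$ of $\Gamma_g$ has Fourier coefficients $\check g(x_i-x_j+m)$, $m\in\mathbb Z^d$. By Parseval's identity, both quantities in the lemma are of the form
\[
\frac1n\,\E\sum_{i,j,m}|\check g(x_i-x_j+m)|^2 .
\]
In the first case the terms with $i=j$ and $m=0$ are omitted. In the second case they contribute $(\int f)^2/d=o(1)$.

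In both cases $h(r)=|\check g(x)|^2$ depends only on $r=|x|$. Let $N(r)$ be $1/n$ times the expected number of remaining triples with $|x_i-x_j+m|\le r$. These triples contribute at most $\int_0^\infty|h'(r)|N(r)\,dr$. For $r<1/2$ we have $N(r)\le Cnv_dr^d$, and
\[
\int_0^\infty|h'(r)|\,nv_dr^d\,dr\le\frac{2n}{d}\int_{\mathbb R^d}|\check g|\,|x\cdot\nabla\check g|\,dx\le2\|f\|\,\|f+f'\| .
\]
The last step uses Cauchy--Schwarz, Plancherel's identity $n\int|\check g|^2dx=\int|g|^2dp$, and the fact that $-x\cdot\nabla\check g/d$ is the transform of $g+\partial_tg$.

For $r\ge1/2$, counting integer points gives $N(r)\le(1+2\sqrt d)^dnv_dr^d$. In the variable $y=Rx$, this range contributes a multiple of the tail $|y|\ge R/2$ of a convergent integral, where neither the multiple nor the integrand depends on $n$. It vanishes as $n\to\infty$. \qed

\subsection*{Proof of Lemma~\ref{lm:overlap}}

The idea is to move each row of $M$ to a high level $D$. There Lemma~\ref{lm:energy} excludes all overlaps except $0$ and $1$. A resolvent identity then brings this information back.

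\paragraph{Reduction to compact support.} We have $M\lambda M\le M\le\sigma^{-2}S$. So for every profile $g$,
\[
\|\lambda^{1/2}Mg^{1/2}\|_2^2\le\sigma^{-2}\int g .
\]
Let $\chi$ be the indicator of a bounded interval of levels. Let $\lambda^\circ\le\lambda$ be a compactly supported Lipschitz profile equal to $\lambda$ on that interval, with associated matrices $M^\circ$ and $P^\circ$. Put $\delta=\sigma^{-2}\int(1-\chi)\lambda$.

The bound above gives $\|P-\chi P\chi\|_2^2\le2\delta$, and likewise for $P^\circ$. Since $M^\circ-M=M^\circ(\lambda-\lambda^\circ)M$, it also gives $\|\chi(P^\circ-P)\chi\|_1\le\delta$. As $\|P^\circ-P\|_\infty\le1$, we conclude that $\|P^\circ-P\|_2=O(\sqrt\delta)$.

We may therefore assume that $\lambda$ is Lipschitz and supported in $\Omega=\{|t|\le L\}$. Below, constants in $O(\cdot)$ depend only on $C,\lambda,L,\sigma$. Each estimate holds up to an additive $o(1)$, which we leave implicit.

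\paragraph{Bounds between levels.} If $W\ge0$ and $f,g\ge0$ are diagonal, the Cauchy--Schwarz inequality for $W^{1/2}fW^{1/2}$ and $W^{1/2}gW^{1/2}$ gives
\begin{equation}\label{eq:block}
\|f^{1/2}Wg^{1/2}\|_2^2\le\|f^{1/2}Wf^{1/2}\|_2\,\|g^{1/2}Wg^{1/2}\|_2 .
\end{equation}
Let $J_s$ be the indicator of $|t-s|\le L+2$. We have $0\le Q(M)\le\sigma^{-2}Q(S)$. Lemma~\ref{lm:energy}, applied to Lipschitz majorants of $J_s$, and (\ref{eq:block}) then yield
\begin{equation}\label{eq:star}
\|J_sQ(S)J_s\|_2=O(e^{s/2}),\qquad\|J_sQ(M)J_{s'}\|_2^2=O(e^{(s+s')/2}).
\end{equation}
In the same way, the first bound of Lemma~\ref{lm:energy} shows that $\|J_sMJ_{s'}\|_2$ stays bounded for fixed $s,s'$.

We need a slight gain over (\ref{eq:star}). Fix a large integer $D_0$. Choose a Lipschitz profile $f\ge\sum_{D=D_0}^{2D_0}e^{-D/2}J_D$ with $\|f\|^2+\|f'\|^2=O(D_0)$. By (\ref{eq:block}) and Lemma~\ref{lm:energy},
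\[
\sum_{D=D_0}^{2D_0}e^{-D/2}\|J_DQ(M)J_0\|_2^2=O(D_0^{1/2}).
\]
So we can fix an integer $D\in[D_0,2D_0]$ such that
\begin{equation}\label{eq:gain}
\|J_DQ(M)J_0\|_2^2=O(e^{D/2}D^{-1/2}).
\end{equation}

\paragraph{Moving the rows.} For $p\in\Omega$ let $\eta_p=(e^{D/d}-1)p$. For $p'\in p+\mathbb L$ define
\[
\widetilde M(p,p')=M(p+\eta_p,\,p'+\eta_p).
\]
By (\ref{eq:gauge}), this equals $\psi_p^*H_p^{-1}\psi_{p'}$, where
\[
H_p=\sigma^2+\sum_{p''\in p+\mathbb L}\lambda(p''+\eta_p)\,\psi_{p''}\psi_{p''}^* .
\]
The identity $H^{-1}-H_p^{-1}=H_p^{-1}(H_p-H)H^{-1}$ gives, on the rows in $\Omega$,
\begin{equation}\label{eq:resolvent}
M-\widetilde M=(\Delta\circ\widetilde M)\,M,\qquad\Delta(p,p')=\lambda(p'+\eta_p)-\lambda(p').
\end{equation}

Write $t'$ for the level of $p'$. For large $d$, $\Delta$ vanishes unless $|t'|\le D+L+1$, and we consider only such columns. The move raises the level of $p$ by exactly $D$. It sends the level of $p'$ to $t'+qD+o(1)$, and it changes the overlap by $o(1)$, uniformly. For fixed $p'-p$ it multiplies the measure $dp$ by $e^D$. Thus (\ref{eq:unfold}), (\ref{eq:star}) and (\ref{eq:gain}) give, for $s\le D+L$,
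\begin{align}
\big\|\mathbf 1\{t'+qD\le s\}\circ Q(\widetilde M)\big\|_2&=O(e^{(s-D)/4}),\label{eq:m1}\\
\big\|\mathbf 1\{|t'+qD|\le L\}\circ Q(\widetilde M)\big\|_2&=O(e^{-D/4}D^{-1/4}).\label{eq:m2}
\end{align}
Moreover $\|\widetilde M\|_2$ is bounded for fixed $D$. So $\Delta$ may be replaced by $\lambda(t'+qD)-\lambda(t')$, at the cost of $o(1)$ in $\|\cdot\|_1$ in what follows.

Call a pair \emph{aligned} if $q\ge1-D^{-1/2}$, and let $\mathbf 1_{\rm al}$ be the indicator of such pairs. Split
\[
\lambda(t'+qD)-\lambda(t')=-\lambda(t')\mathbf 1_{\rm al}+\Delta_1,\qquad V=\Delta_1\circ\widetilde M .
\]
Since $\lambda$ is bounded and Lipschitz, $|\Delta_1|=O(D|q|)$.

\paragraph{The term $V$ is negligible.} We claim that
\begin{equation}\label{eq:V}
\|V\Psi^*\|_1=O(D^{-1/4}).
\end{equation}
We divide the columns of $V$ into three groups, and use $\|\Psi\mathbf 1\{t\le s\}\|_2=e^{s/2}$.

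\emph{Columns with $t'\le L$.} If $\Delta_1\neq0$, then either $|t'+qD|\le L$ or the pair is not aligned. In both cases $t'+qD\le L+D-\sqrt D$. By (\ref{eq:m1}), this group contributes $O(De^{-\sqrt D/4})$.

\emph{Columns with $L<t'\le D/4$.} Here $\Delta_1=\lambda(t'+qD)$. By (\ref{eq:m2}), this group contributes $O(De^{-D/4}e^{D/8})$.

\emph{Columns with $t'>D/4$.} Again $\Delta_1=\lambda(t'+qD)$, and it vanishes unless $q\le-1/5$, provided $D\ge20L$. Let $I_s$ be the indicator of the columns of this group with $s\le t'<s+1$. We can write $VI_s=Q(V_s)$, where $V_s=(\Delta_1/q)\circ\widetilde MI_s$. By (\ref{eq:m2}), $\|V_s\|_2=O(e^{-D/4}D^{-1/4})$.

Let $A$ be any matrix with $n$ rows, columns indexed by the frequencies in $\Omega$, and $\|A\|_\infty\le1$. Then
\[
|\tau(Q(V_s)\Psi^*A)|=|\tau(V_s\,Q(I_s\Psi^*A))|\le\|V_s\|_2\,\|Q(I_s\Psi^*A)\|_2 .
\]
Apply (\ref{eq:block}) to the image under $Q$ of the joint Gram matrix of the columns of $\Psi I_s$ and $A$. With (\ref{eq:star}) this gives
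\[
\|Q(I_s\Psi^*A)\|_2^2\le\|I_sQ(S)I_s\|_2\,\|Q(A^*A)\|_2=O(e^{s/2}).
\]
By duality, $\|VI_s\Psi^*\|_1=O(e^{(s-D)/4}D^{-1/4})$. Summing over the integers $s\le D+L+1$ proves (\ref{eq:V}).

\paragraph{The aligned term.} From now on all matrices are square and indexed by the frequencies in $\Omega$. Their identity has trace at most $e^L$, so $\|\cdot\|_1=O(\|\cdot\|_2)$. We write $\approx$ for equality up to $O(D^{-1/4})$ in $\|\cdot\|_1$. Put
\[
\widetilde P=\lambda^{1/2}\widetilde M\lambda^{1/2},\qquad B=\mathbf 1_{\rm al}\circ\widetilde P,\qquad Y=I+B .
\]
Multiply (\ref{eq:resolvent}) by $\lambda^{1/2}$ on both sides. Using (\ref{eq:V}) and $\|H^{-1}\Psi\lambda^{1/2}\|_\infty\le1/\sigma$, we find
\begin{equation}\label{eq:YP}
YP\approx\widetilde P .
\end{equation}

By (\ref{eq:m1}), $\|B\|_2=O(1)$ and $\|Q(\widetilde P-B)\|_2=O(e^{-\sqrt D/4})$. Since $B$ is supported on aligned pairs, it follows that
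\[
Q(\widetilde P)\approx Q(B)\approx B,\qquad\sum_i\|[\hat p_i,B]\|_2^2\le2D^{-1/2}\|B\|_2^2 .
\]
If $\|W\|_\infty\le1$, the block column $(W\hat p_i)_i$ has operator norm at most one. Hence
\[
Q(YW)-YQ(W)=\sum_i[\hat p_i,B]\,W\hat p_i\approx0 .
\]
Applying $Q$ once to (\ref{eq:YP}) now gives $YQ(P)\approx B$. Applying it again gives $YQ^2(P)\approx B$. Set $F=I-Q(P)$ and $W=Q(P)-Q^2(P)=q(1-q)\circ P$. Both have operator norm at most one, and
\begin{equation}\label{eq:two}
YF\approx I,\qquad YW\approx0 .
\end{equation}

\paragraph{Conclusion.} Let $\Pi$ and $\Pi'$ project on the left and right singular vectors of $Y$ with singular value below $1/2$. They have the same rank, because $Y$ is square. The first relation in (\ref{eq:two}) gives
\[
\tau(\Pi)\le\|I-YF\|_1+|\tau(\Pi YF)|\le O(D^{-1/4})+\tfrac12\tau(\Pi).
\]
So $\tau(\Pi')=O(D^{-1/4})$. The second relation then gives
\[
\|W\|_2^2\le\|W\|_1\le\tau(\Pi')+2\|YW\|_1=O(D_0^{-1/4})+o(1).
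\]
Since $D_0$ is arbitrary, the lemma follows. \qed

\section{Proof of the upper bound}\label{app:upper}

Let the points be independent and uniform. Put $u_k=v_d|k|^d/n$ and $\lambda_k=n^a\tilde K_T(k)$. We measure posterior covariances in these units, so that $n^\beta\MSE$ is $1/n$ times their trace.

\paragraph{A bound for every mode.} This step is a rigorous version of a recursion in~\cite{sollich}. Let $g_j(k)$ be the expected posterior variance of $\tilde Z(k)$ after $j$ points, in the original units, and let $\epsilon_j=\sum_kg_j(k)$.

A new point $y$ lowers this variance by $|c(y)|^2/v(y)$. Here $v(y)$ is the posterior variance of $Z(y)$, and $c(y)$ is its posterior covariance with $\tilde Z(k)$. The posterior variance of $\tilde Z(k)$ is a Fourier coefficient of $c$, so it is at most $\int|c|$. By Cauchy--Schwarz, $g_j^2\le(g_j-g_{j+1})\epsilon_j$. Hence $1/g_{j+1}\ge1/g_j+1/\epsilon_j$.

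With $s_j=\sum_{i<j}1/\epsilon_i$, which tends to infinity, we get
\[
g_j(k)\le\big(1/\tilde K_T(k)+s_j\big)^{-1},\qquad\epsilon_j\le2c_a\,s_j^{1/a-1}\quad\text{for large }j .
\]
Thus $s_{j+1}^{1/a}-s_j^{1/a}\ge1/(3ac_a)$ eventually. For $n$ large, depending on $d$, it follows that
\begin{equation}\label{eq:apriori}
n^ag_n(k)\le(4ac_a)^a\qquad\text{for all }k .
\end{equation}

\paragraph{Band-limited functions are delocalized.} If $g$ has its frequencies in $|k|\le\rho$, then
\begin{equation}\label{eq:l4}
\|g\|_{L^4}^4\le2(4/5)^{d/2}\,v_d(\rho+\sqrt d)^d\,\|g\|_{L^2}^4 .
\end{equation}
Indeed, the left side equals $\sum_m|\sum_k\tilde g(k)\tilde g(m-k)|^2$. Any ball of radius $2\rho/\sqrt5$ contains at most $(4/5)^{d/2}v_d(\rho+\sqrt d)^d$ integer points. Each term with $|m|\le2\rho/\sqrt5$ is at most $\|g\|_{L^2}^4$. For the other $m$, only the $k$ within distance $2\rho/\sqrt5$ of $m/2$ contribute, and we apply Cauchy--Schwarz to the inner sum.

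\paragraph{A finite window with noise.} Fix $\sigma>0$ and $0<\delta<U$. Keep only the modes with $\delta\le u_k\le U$, and let $\Lambda=\operatorname{diag}(\lambda_k)$ and $\phi(x)=(e^{-2\pi ik\cdot x})_k$ on this window. For large $n$, $\Lambda\le2\delta^{-a}$. The posterior covariance with noise variance $\sigma^2$ is
\[
G=\Big(\Lambda^{-1}+\frac1{n\sigma^2}\sum_{j=1}^n\phi(x_j)\phi(x_j)^*\Big)^{-1}\le\Lambda .
\]
Let $G'\ge G$ be the same matrix without $x_n$. Write $\phi=\phi(x_n)$, $v=\phi^*G'\phi/n$ and $e=n^{-1}\E\tr G$. Then $\E v=e+O(1/n)$. The Sherman--Morrison formula and symmetry give
\begin{equation}\label{eq:cavity}
1=\frac{\E G_{kk}}{\lambda_k}+\E\,\frac{(\phi\phi^*G')_{kk}}{\sigma^2+v}.
\end{equation}

To bound the variance of $v$ we may take $x_n=0$, by translation invariance. Removing a second point $y$ changes $v$ by at most $|g(y)|^2/\sigma^2$. Here $g(y)=\phi(0)^*G''\phi(y)/n$, and $G''$ omits both points. Note that $\|g\|_{L^2}^2=O(1/n)$.

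The Efron--Stein inequality~\cite[Theorem~3.1]{blm} states that $\operatorname{Var}v\le\sum_j\E(v-v_j)^2$ whenever $v_j$ does not depend on the $j$-th of the independent variables. Together with (\ref{eq:l4}), it gives for large $n$
\[
\operatorname{Var}v\le n\sigma^{-4}\,\E\|g\|_{L^4}^4=O\big((4/5)^{d/2}\big).
\]

We have $\E|(\phi\phi^*G')_{kk}|^2\le4\delta^{-2a}$, so $v$ may be replaced by $e$ in (\ref{eq:cavity}) at the cost of $o(1)$. Since $\E\phi\phi^*=I$ and $G'\ge G$, uniformly in $k$,
\[
\E G_{kk}\le(1+o(1))\Big(\frac1{\lambda_k}+\frac1{\sigma^2+e}\Big)^{-1}.
\]
Summing over $k$ gives $e\le c_a(\sigma^2+e)^{1-1/a}+o(1)$. Hence $e\le e_\sigma+o(1)$, where $e_\sigma$ is the positive root of $e=c_a(\sigma^2+e)^{1-1/a}$. As $\sigma\to0$, $e_\sigma\to\kappa_\beta$.

\paragraph{Restoring the other modes.} The linear estimator of the windowed problem has squared operator norm at most $\sigma^{-2}\|G\|\le2\delta^{-a}\sigma^{-2}$. Apply it to noiseless data that contain all the modes with $u_k\ge\delta$. Its error is at most
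\[
e_\sigma+(1+2\delta^{-a}\sigma^{-2})\,U^{-\beta}/\beta+o(1).
\]
Let $U\to\infty$ and then $\sigma\to0$. This shows that if the modes with $u_k<\delta$ are revealed, the optimal error is at most $\kappa_\beta+o(1)$.

Revealing these modes lowers the posterior covariance by a positive operator of rank at most $(\delta+o(1))n$. On the modes with $u_k\ge\delta'$, this operator is bounded by the prior covariance, hence by $2\delta'^{-a}$. On the modes with $u_k<\delta'$ we use (\ref{eq:apriori}). Altogether,
\[
n^\beta\,\E\,\MSE\le\kappa_\beta+2\delta\,\delta'^{-a}+(4ac_a)^a\delta'+o(1).
\]
Letting $\delta\to0$ and then $\delta'\to0$ proves (\ref{eq:upper}). \qed

\end{document}
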